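# A SQUARE-ROOT-OF-DIMENSION DELAY COST FOR BEST-OF-BOTH-WORLDS LINEAR BANDITS WITH ADAPTIVE DELAYS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how far best-of-both-worlds guarantees with an additive delay term extend beyond multi-armed bandits. We consider linear bandits with $K$ actions in $\mathbb R^n$, where delays may depend on the actions played and at most $\sigma$ observations are outstanding at once. For large $n$ and $\sigma$ polynomial in $n$, we construct an action set on which adversarial regret $T^\alpha$, for any fixed $\alpha<1$, forces stochastic regret $\Omega(\sigma\sqrt n\log T)$ at large horizons $T$. The delays in the stochastic instance ignore the losses, and without the adversarial requirement they cost only $O(\sigma\log n)$.

Conversely, given $T$ and $\sigma$, any adversarial algorithm can be converted into one with at most three times its regret bound and with stochastic regret $O\big((n\log(K\log T)/\Delta+\sigma\sqrt n+n\sqrt\sigma)\log T\big)$. Here the best action is unique and $\Delta$ is the smallest gap. The delay terms match up to constants for $n\le\sigma\le\mathrm{poly}(n)$. A single action set also forces $\Omega(\sigma n^{1/3}\log T)$ for every $\sigma$.

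## 1 INTRODUCTION

When feedback is late, a learner must keep acting on an incomplete record. The cost of this depends on whether the losses are i.i.d. or adversarial, and Best-Of-Both-Worlds (BOBW) algorithms try to handle both cases without being told which one holds. For $K$-armed bandits, Anonymous (2026) obtain the optimal rate in each case up to an additive $d_{\max}\sqrt K$, where $d_{\max}$ is the longest delay. They ask whether this term is necessary. They also propose adapting to the observed delays, and moving beyond multi-armed bandits.

We determine a limit of the last two proposals. In linear bandits with action-dependent delays, a bound in terms of the number of outstanding observations is possible. However, it must carry the square root of the dimension and a factor $\log T$.

Formally, let $\mathcal A\subset\mathbb R^n$ contain $K\ge2$ actions and let $T\ge3$. In round $t$ the learner plays $A_t\in\mathcal A$ and suffers $y_t=\ell_t(A_t)$, where $\ell_t(a)=\langle a,\theta_t\rangle\in[0,1]$ for all $a\in\mathcal A$. A possibly randomized *scheduler*, which has seen $A_1,\theta_1,\dots,A_t,\theta_t$, then releases any of the pairs $(s,y_s)$ with $s\le t$. For an integer $\sigma\ge1$, a *$\sigma$-scheduler* leaves at most $\sigma$ observations pending after every round. A scheduler is *loss-blind* if it does not see the vectors $\theta_s$.

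In the adversarial setting the $\theta_t$ are fixed in advance. In the stochastic setting they are i.i.d., with a unique best action $a^\star$, gaps $\Delta(a)=\mathbb E[\ell_t(a)-\ell_t(a^\star)]$, and $\Delta=\min_{a\ne a^\star}\Delta(a)$. The regret is

$$\mathcal R_T=\max_{a\in\mathcal A}\mathbb E\Big[\sum_{t=1}^T\big(\ell_t(A_t)-\ell_t(a)\big)\Big].$$

Our main contribution is a lower bound. Let $n$ be large and $\sigma\le\mathrm{poly}(n)$. On an explicit action set, every learner with adversarial regret $T^\alpha$, $\alpha<1$, under all $\sigma$-schedulers has

$$\mathcal R_T=\Omega\big(\sigma\sqrt n\log T\big)$$

for large $T$ on a stochastic instance with constant gaps and a loss-blind scheduler. We match this delay term for $\sigma\ge n$ with an algorithm that knows $T$ and $\sigma$. The lower bound needs both linear structure and action-dependent delays. It does not decide whether $d_{\max}\sqrt K$ is necessary for $K$ arms and a fixed delay sequence.

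The closest result is due to Schlisselberg et al. (2026), who study purely stochastic linear bandits (see Table 1). For adaptive delays that ignore the losses, they obtain the dimension-free delay term $O(\sigma\log\sigma)$. For i.i.d. loss-dependent delays, they show that the term is $\sqrt n$ times the largest mean delay, up to logarithms. We show that their dimension-free guarantee is incompatible with adversarial robustness. A BOBW learner pays $\sqrt n$ even when the delays ignore the losses, and it pays again each time the elapsed time doubles.

Table 1: Delay terms in the stochastic regret. Here $\bar\Delta$ is the average gap.

| Paper | Actions | Delays | BOBW | Delay term |
|---|---|---|---|---|
| Anonymous (2026) | $K$ arms | independent of play | yes | $O(d_{\max}\sqrt K)$ |
| Schlisselberg et al. (2025) | $K$ arms | independent of play | yes | $O(\sigma\bar\Delta)$ |
| Schlisselberg et al. (2026) | linear | adaptive, loss-blind | no | $O(\sigma\log\sigma)$ |
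| This work, $\sigma\le\mathrm{poly}(n)$ | linear | adaptive, loss-blind | required | $\Omega(\sigma\sqrt n\log T)$ |
| This work, $\sigma\ge n$ | linear | adaptive | yes | $O(\sigma\sqrt n\log T)$ |

The difficulty is that a robust learner must keep checking whether a bad action has become good. In our construction, a constant change in one action moves each of the others by only $O(1/\sqrt n)$. Withholding an $O(1/\sqrt n)$ fraction of their outcomes conceals this change exactly. The learner cannot distinguish such concealment from harmless random withholding until the scheduler runs out of room, which takes order $\sigma\sqrt n$ bad plays.

For the upper bound, we sample each action of a spanning set at a rate that grows with the *square root* of its number of pending observations. This controls the missing importance weights in Euclidean norm without losing a logarithm.

Section 2 gives the construction, the algorithm and the formal results. Section 3 contains the analysis, and Section 4 lists open questions.

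**Further Related Work** Changing the losses in one of a sequence of growing windows is the method of Auer & Chiang (2016). Concealing a gap by delaying some outcomes appears in Lancewicki et al. (2021), and its amplification by $\sqrt n$ in Schlisselberg et al. (2026). Both papers also complete missing outcomes by their extreme values, as we do. Our polynomial action set is the incoherent system of DeVore (2007).

The algorithm tests and then switches, following Bubeck & Slivkins (2012) and, for linear bandits, Lee et al. (2021). Its epochs reuse gap estimates as in Gupta et al. (2019). Without delay, Dann et al. (2023) obtain the BOBW stochastic rate $O(n\log K\log T/\Delta)$. Our leading term agrees with theirs when $K\ge\log T$.

**Notation** Logarithms are natural unless marked. The history $\mathcal F_t$ contains everything that happened before round $t$, including unreleased losses. We use the inequality of Freedman (1975): a martingale started at zero, with increments at most $b$ in absolute value and total conditional variance at most $V$, ever reaches absolute value $x$ with probability at most $2\exp(-x^2/(2V+2bx/3))$.

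## 2 CONSTRUCTION AND ALGORITHM

Let $\mathcal C\subset[m]^q$ be a code with $M\ge2$ words, any two of which agree in at most $\beta q$ positions, where $0<\beta\le1/2$. In $\mathbb R^{1+qm}$, the action set $\mathcal A(\mathcal C)$ consists of

$$a^\star=e_0\qquad\text{and}\qquad a_x=\frac1q\sum_{i=1}^qe_{(i,x_i)}\quad(x\in\mathcal C).$$

For $\Delta\in(0,1/8]$, the stochastic instance is

$$\theta_t(0)=\tfrac12-\Delta,\qquad\theta_t(i,j)=\tfrac13(1+U_t),\qquad U_t\sim\mathrm{Unif}[0,1]\text{ i.i.d.}\tag{1}$$

Every *code action* $a_x$ has gap $\Delta$.

**Theorem 1 (Main Result).** *Let $R\ge\sigma$. Suppose a learner on $\mathcal A(\mathcal C)$ has $\mathcal R_T\le R$ in the adversarial setting under every $\sigma$-scheduler with delays at most $d_{\max}$. Then on instance (1), a loss-blind scheduler in that class forces*

$$\mathcal R_T\ge\frac{\Gamma}{816}\Big(\log\frac{\min\{d_{\max},\Delta T\}}{R}-8\Big),\qquad\Gamma=\min\Big\{\frac\sigma\beta,\ \max\{M,\sigma\lfloor\log_2M\rfloor\}\Big\}.$$

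**Corollary 2.** *Fix an integer $r\ge1$. For all sufficiently large $n$, Theorem 1 applies in $\mathbb R^n$ with each of the following:*

*(a) $\Gamma\ge\sigma\sqrt n/(9r)$ for all $\sigma\le n^r$, on one set of at most $n^{2r}+1$ actions;*

*(b) $\Gamma=\Omega\big(\sigma\sqrt{n/\log(n\sigma)}\big)$ for any $\sigma$, on an action set depending on $\sigma$;*

*(c) $\Gamma=\Omega(\sigma n^{1/3})$ for all $\sigma$, on one action set.*

The codes are given in Appendix A.1. Taking $\Delta=1/8$, $d_{\max}=T$ and $R=T^\alpha\ge\sigma$ in part (a) yields

$$\mathcal R_T\ge\frac{\sigma\sqrt n}{7344\,r}\big((1-\alpha)\log T-11\big).\tag{2}$$

By comparison, a learner without an adversarial guarantee can achieve $O(n\log(KT)+\sigma\log(2n))$ on all instances with $\Delta\ge1/8$ and all loss-blind $\sigma$-schedulers (Appendix A.4). Part (c) shows that a polynomial dependence on $n$ remains even when $\sigma$ far exceeds the number of actions. An adversarial bound that is linear in $d_{\max}$, like that of Anonymous (2026), escapes Theorem 1 because it has $R\ge d_{\max}$.

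The matching algorithm uses volumetric spanners (Hazan & Karnin, 2016). A proof of the following known fact is in Appendix A.2.

**Lemma 3.** *Every finite nonempty $\mathcal X\subset\mathbb R^n$ has a* spanner*: a list $x_1,\dots,x_{2n}\in\mathcal X$, possibly with repetitions, such that each $x\in\mathcal X$ equals $\sum_i\lambda_ix_i$ for some $\lambda$ with $\|\lambda\|_2\le1$.*

Set $H=1+\lfloor\log_2T\rfloor$, $\Lambda=\log(8KH)$ and $C=4000$. The algorithm consists of *trials*, each divided into at most $H$ epochs of doubling length. An epoch has a length $N$, a leader $\hat a$, and a tolerance $G(a)>0$ for each action.

Choose $b_1,\dots,b_{2n}\ne\hat a$ so that the vectors $b_i/G(b_i)$ form a spanner of $\{a/G(a):a\ne\hat a\}$, with coefficients $\lambda_i(a)$. Put $b_0=\hat a$ and $\lambda_0(a)=0$. Each round draws an index $i_t\sim p_t$ and plays $b_{i_t}$. If $k_t(i)$ draws of index $i$ from this epoch are pending before round $t$, then

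$$p_t(i)=\frac{C\Lambda N}{G(b_i)^2}+\frac{C\sqrt{\sigma(k_t(i)+1)}}{G(b_i)}\quad(i\ge1),\qquad p_t(0)=1-\sum_{i\ge1}p_t(i).\tag{3}$$

The importance weights are

$$c_t(\hat a,i)=\frac{\mathbf 1\{i=0\}}{p_t(0)},\qquad c_t(a,i)=\frac{\lambda_i(a)G(a)}{G(b_i)p_t(i)}\quad(a\ne\hat a).$$

Write $\kappa_t(a)=c_t(a,i_t)-1$. Then $y_t\kappa_t(a)$ estimates the learner's advantage over $a$. During an epoch we maintain the pessimistic sum over that epoch's rounds,

$$Z(a)=\sum_{s\text{ released}}y_s\kappa_s(a)+\sum_{s\text{ pending}}\min\{0,\kappa_s(a)\}.$$

> **Algorithm 1**
>
> **Input:** $T$, $\sigma$, and a base learner with adversarial regret bound $R$.
>
> For $v=1,2,4,\dots$, while $4vH\le R$, run Trial$(v)$ until it quits. Then run the base learner. All play ends after round $T$.
>
> **Trial$(v)$:** Set $N=v$, $G\equiv v$, $g\equiv4vH$, and choose any leader. Repeat:
>
> 1. Compute the spanner and reset $Z$ to zero.
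> 2. In each of the next $N$ rounds, quit before playing if $p_t(0)<1/2$, or if $g(a)+Z(a)<|c_t(a,i)-1|$ for some $a,i$. Otherwise draw $i_t\sim p_t$ and play $b_{i_t}$.
> 3. Update, in order, $g\leftarrow g+Z$, $\ \hat a\leftarrow\arg\min Z$, $\ G\leftarrow v+2(Z-Z(\hat a))$, and $N\leftarrow2N$.

**Theorem 4.** *Suppose the base learner has adversarial regret at most $R$ under every $\sigma$-scheduler. Then, under every $\sigma$-scheduler, Algorithm 1 satisfies*

$$\mathcal R_T=O\Big(\Big(\frac{n\log(K\log T)}{\Delta}+\sigma\sqrt n+n\sqrt\sigma\Big)\log T\Big)\quad\text{in the stochastic setting,}\tag{4}$$

$$\mathcal R_T\le3R\quad\text{in the adversarial setting.}\tag{5}$$

*There is a base learner with $R=O(\sqrt{n\sigma T}\log(KT))$.*

Consider the instance of (2) with $r$ fixed and $n\le\sigma\le n^r$. Suppose $T$ exceeds a sufficiently large polynomial in $n$ and $\log\log T\le\sqrt n$. Then $\sigma\sqrt n$ dominates the other terms in (4). The best stochastic regret compatible with $\widetilde O(\sqrt{n\sigma T})$ adversarial regret is therefore $\Theta(\sigma\sqrt n\log T)$.

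## 3 ANALYSIS

We first prove the lower bound. We then establish two properties of trials that hold for all losses, and use them to prove (4) and (5).

### 3.1 Lower Bound (Proof of Theorem 1)

**Windows.** Define

$$t_0=0,\qquad u_k=R+\Delta t_k,\qquad t_{k+1}=t_k+\lfloor34u_k\rfloor,\qquad W=\Big\lfloor\frac1{34\Delta}\log\frac{\min\{d_{\max},\Delta T\}}{34R}\Big\rfloor.$$

If $W\le0$, the claimed bound is negative. Otherwise, window $k\in\{0,\dots,W-1\}$ consists of rounds $t_k+1,\dots,t_{k+1}$. Since $u_k\le Re^{34\Delta k}$, all windows have length at most $d_{\max}$ and end by round $T$. Since $u_k\ge\sigma\ge1$,

$$t_{k+1}-t_k-\sigma\ge32u_k.\tag{6}$$

**The scheduler.** Let $s=\lfloor\sigma/2\rfloor$ and $\rho=\beta/(1+\beta)$. Within a window, each play of a code action is *flagged* independently with probability $\rho$, and flagged observations are held. The $(s+1)$-st flag causes an *overflow*.

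Each window also has an independent random *target* $J\in\mathcal C$. Let $h=\lfloor\log_2M\rfloor$. We use Rule A if $M\ge\sigma h$ and Rule B otherwise.

*Rule A.* The target is uniform on $\mathcal C$, and the scheduler does not use it. Call the window *exposed* if there is an overflow or $a_J$ is played.

*Rule B.* The target is uniform on a fixed set of $2^h-1$ words, the initial *candidates*. Unflagged plays of candidates are held in a second buffer. When it contains $s+1$ observations, the scheduler *splits* as follows.

- List the candidates $x^1,x^2,\dots$ by nonincreasing count in this buffer, breaking ties by a fixed order.
- If $J=x^1$, declare a *hit*.
- Otherwise keep as candidates whichever of $\{x^2,x^4,\dots\}$ and $\{x^3,x^5,\dots\}$ contains $J$, and release the rest of the second buffer.

Call the window *exposed* if there is an overflow or a hit.

After an overflow or a hit, the scheduler releases everything and holds nothing more in that window. It also releases everything at the end of each window. All other observations arrive immediately.

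In a split, each retained word has count at most that of its predecessor in the list, and the predecessor is discarded. Hence at most $\lfloor(s+1)/2\rfloor\le s$ observations remain. Every split thus requires at least $(s+1)/2\ge\sigma/4$ new plays of code actions. Both rules define loss-blind $\sigma$-schedulers with delays at most $d_{\max}$.

**Lemma 5.** *On instance (1), each window is exposed with probability at least $3/4$.*

*Proof.* Fix window $k$ and its target $J$. Define an alternative environment that agrees with the original through round $t_k$. In all later rounds, keep $\theta_t(0)$ unchanged and set

$$\theta_t(i,j)=\tfrac13\big(1+U'_t-\mathbf 1\{j=J_i\}\big),\qquad U'_t\sim\mathrm{Unif}[0,1+\beta]\text{ i.i.d.}$$

All losses lie in $[0,1]$. In window $k$ the scheduler follows the same rule, except that it flags a play of $a_x$ with $x\ne J$ exactly when the loss is outside $[1/3,2/3]$. After that window it imposes no delays.

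For $x\ne J$, let $\xi\in[0,\beta]$ be the fraction of positions in which $x$ and $J$ agree. Then $3\ell_t(a_x)-1$ is uniform on $[-\xi,1+\beta-\xi]$, which contains $[0,1]$. So the play is flagged with probability $\rho$. Given that it is not flagged, its loss is uniform on $[1/3,2/3]$. Both laws are the same as in the original environment.

Until exposure or the end of the window, the learner receives no flagged loss and no loss of $a_J$ from this window. By induction on rounds, we can couple the two runs so that their targets, actions, flags and released observations agree until then. The probability $P$ of no exposure is therefore the same in both.

Conditional on $J$ and the losses, the alternative is a fixed loss sequence with an admissible scheduler. Its expected regret against $a_J$ is thus at most $R$.

The first $t_k$ rounds contribute at least $-\Delta t_k$ to this regret. Afterwards $a_J$ has mean loss $(1+\beta)/6\le1/4$. The action $a^\star$ has loss at least $3/8$, and every other code action is worse than $a_J$ by at least $(1-\beta)/3\ge1/6$. Each later play other than $a_J$ therefore costs at least $1/8$ in conditional expectation. Without exposure, $a_J$ is played at most $\sigma$ times in the window. By (6),

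$$R\ge-\Delta t_k+\tfrac18\cdot32u_k\,P.$$

Since $u_k=R+\Delta t_k$, we get $P\le1/4$. □

**Lemma 6.** *On instance (1), the number $X$ of plays of code actions in any window satisfies $\mathbb EX\ge\Gamma/24$.*

*Proof.* The expected number of flags is $\rho\,\mathbb EX$. By Markov's inequality, an overflow has probability at most $2\beta\,\mathbb EX/\sigma$.

Under Rule A the target is independent of the run, so it is played with probability at most $\mathbb EX/M$. Lemma 5 gives $(2\beta/\sigma+1/M)\,\mathbb EX\ge3/4$. Hence $\mathbb EX\ge\frac14\min\{\sigma/\beta,M\}$.

Under Rule B, fix all randomness except this window's target. Before the $i$-th split, the run depends on $J$ only through the $i-1$ earlier binary choices. So at most $2^{i-1}$ values of $J$ produce a hit at that split. A hit in the first $h-1$ splits therefore has probability at most $(2^{h-1}-1)/(2^h-1)<1/2$. Reaching split $h$ requires $X\ge h\sigma/4$. Lemma 5 and Markov's inequality give

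$$\frac34\le\frac{2\beta\,\mathbb EX}{\sigma}+\frac12+\frac{4\,\mathbb EX}{h\sigma}.$$

Hence $\mathbb EX\ge\frac1{24}\min\{\sigma/\beta,\sigma h\}$. □

Summing over windows gives $\mathcal R_T\ge\Delta W\Gamma/24$. Theorem 1 follows from the definition of $W$, because $24\cdot34=816$ and $\log34+34\Delta<8$. □

### 3.2 Shared Regret Bound and Pending Weights

**Lemma 7.** *In either setting, conditional on the history at its start, Trial$(v)$ has expected regret at most $4vH$ against every fixed action.*

*Proof.* A release cannot decrease $Z(a)$, and a new play decreases it by at most $|\kappa_t(a)|$. The quitting rule therefore keeps $g(a)+Z(a)$ nonnegative. Also $\min\{0,\kappa_t(a)\}\le y_t\kappa_t(a)$. Summing over the rounds of the trial,

$$4vH+\sum_ty_t\kappa_t(a)\ge0.$$

By construction, $\sum_ip_t(i)c_t(a,i)b_i=a$. So $y_t\kappa_t(a)$ and $\ell_t(a)-\ell_t(A_t)$ have the same expectation given $\mathcal F_t$. Whether round $t$ belongs to the trial is determined by $\mathcal F_t$, and taking expectations proves the claim. □

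The next lemma explains the square root in (3).

**Lemma 8.** *After any round, the pending draws of the current epoch satisfy $\sum_{s\text{ pending}}|\kappa_s(a)|\le\sigma+2G(a)/C$ for every $a$.*

*Proof.* For the leader, $|\kappa_s(\hat a)|\le1$. Let $a\ne\hat a$, and let $k_i$ be the number of pending draws of index $i$. When the $j$-th oldest of them was made, the $j-1$ older ones were already pending. By (3), its importance weight has absolute value at most $|\lambda_i(a)|G(a)/(C\sqrt{\sigma j})$. Thus

$$\sum_{s\text{ pending}}|c_s(a,i_s)|\le\frac{2G(a)}{C}\sum_{i\ge1}|\lambda_i(a)|\sqrt{k_i/\sigma}\le\frac{2G(a)}C,$$

by Cauchy–Schwarz and $\sum_ik_i\le\sigma$. Passing from $c$ to $\kappa$ adds at most $\sigma$. □

### 3.3 Stochastic Setting (Proof of equation (4))

Let $S=\sqrt{n\sigma(n+\sigma)}$ and $v^\star=8C(n\Lambda/\Delta+S)$.

**Lemma 9.** *If $v\ge v^\star$, then Trial$(v)$ quits with probability at most $1/4$, conditional on the history at its start.*

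*Proof.* Call an epoch *calibrated* if

$$\tfrac12\big(N\Delta(a)+v\big)\le G(a)\le\tfrac32\big(N\Delta(a)+v\big)\qquad\text{for all }a.\tag{7}$$

The first epoch is calibrated, since $N=G(a)=v$. Condition on the history at the start of a calibrated epoch.

*Sampling cost.* We have $G(\hat a)=v$, so (7) gives $N\Delta(\hat a)\le v$. For $a\ne\hat a$,

$$\max\{v,N\Delta/2\}\le G(a)\le3N.\tag{8}$$

The bound $G(a)\ge N\Delta/2$ follows from (7) unless $a=a^\star$. In that case the leader is suboptimal, so $N\Delta\le v\le G(a)$.

Cauchy–Schwarz gives $\sum_{i\ge1}\sqrt{\sigma(k_t(i)+1)}\le\sqrt{2n\sigma(\sigma+2n)}\le2S$. Therefore

$$\sum_{i\ge1}p_t(i)G(b_i)\le\frac{4Cn\Lambda}{\Delta}+2CS\le\frac v2.$$

Together with (8) and (7), this implies

$$1-p_t(0)\le\min\Big\{\frac12,\frac v{N\Delta}\Big\},\qquad\sum_{i\ge0}p_t(i)\Delta(b_i)\le\frac{2v}N.\tag{9}$$

*Estimation error.* For $a\ne\hat a$, the first term of (3) and the bound (8) give

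$$\sum_ip_t(i)c_t(a,i)^2\le\frac{G(a)^2}{C\Lambda N},\qquad|c_t(a,i)|\le\frac{3G(a)}{C\Lambda}.$$

Moreover, $G(a)^2\ge vN\Delta/2\ge4C\Lambda N$. For the leader, (9) gives

$$\mathbb E[\kappa_t(\hat a)^2\mid\mathcal F_t]=\frac1{p_t(0)}-1\le\frac{2v}{N\Delta}\le\frac{v^2}{4C\Lambda N}.$$

Since $G(a)\ge v\ge C\Lambda$, every action and every index satisfy

$$\mathbb E[\kappa_t(a)^2\mid\mathcal F_t]\le\frac{3G(a)^2}{C\Lambda N},\qquad|c_t(a,i)-1|\le\frac{4G(a)}{C\Lambda}.\tag{10}$$

Apply Freedman's inequality to the centered sums of $y_t\kappa_t(a)$ over the rounds played in this epoch. Take $V=3G(a)^2/(C\Lambda)$, $b=5G(a)/(C\Lambda)$ and $x=G(a)/24$. As $C=4000$, the failure probability is at most $2e^{-\Lambda}$ per action, and at most $1/(4H)$ for all actions together.

Replacing pending terms by their pessimistic values changes the sum by at most $\sigma+2G(a)/C\le G(a)/24$, by Lemma 8. Outside the failure event, after any number $u$ of rounds of the epoch,

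$$\big|Z(a)-(u\Delta(a)-Q_u)\big|\le\frac{G(a)}{12}\le\frac{N\Delta(a)+v}{8}.\tag{11}$$

Here $Q_u$ is the sum of $\sum_ip_t(i)\Delta(b_i)$ over those rounds. By (9), $0\le Q_u\le2v$.

*Calibration persists.* At the end of the epoch, (11) gives $|\min_aZ(a)+Q_N|\le v/8$. The next tolerance $G'$ therefore satisfies

$$|G'(a)-(2N\Delta(a)+v)|\le\tfrac14N\Delta(a)+\tfrac12v.$$

This implies (7) for length $2N$. By induction and a union bound, with probability at least $3/4$ all epochs are calibrated and satisfy (11).

*The trial does not quit.* Work on this event. The first quitting condition is excluded by (9). If the current epoch has length $N$, the completed epochs have total length $N-v$. Summing (11) over all epochs so far,

$$g(a)+Z(a)\ge4vH+\tfrac78(N-v)\Delta(a)-\tfrac18N\Delta(a)-\tfrac{17}8vH\ge\tfrac34N\Delta(a)+v.$$

By (7) and (10), this exceeds every $|c_t(a,i)-1|$, which excludes the second quitting condition. □

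Regard the base learner as the last stage of Algorithm 1, indexed by the first power of two $v$ with $4vH>R$. Its guarantee also holds on shorter horizons, since we can pad with zero losses. It holds for i.i.d. losses by averaging. Together with Lemma 7, this bounds the conditional expected regret of every stage $v$ by $4vH$.

Let $v_0$ be the least power of two with $v_0\ge v^\star$. By Lemma 9, stage $2^jv_0$ begins with probability at most $4^{-j}$. Hence

$$\mathcal R_T\le4H\Big(v_0+\sum_{j\ge0}2^jv_0\,4^{-j}\Big)=12Hv_0\le24Hv^\star.$$

Since $S\le\sigma\sqrt n+n\sqrt\sigma$, this proves (4).

### 3.4 Adversarial Setting (Proof of equation (5))

The budgets $4vH$ of the trials double and never exceed $R$. By Lemma 7, all trials together contribute at most $2R$ against any fixed action. The base learner contributes at most $R$, which proves (5). The following lemma, proved in Appendix A.3, completes Theorem 4.

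**Lemma 10.** *Given $T$ and $\sigma$, there is a learner with adversarial regret $O(\sqrt{n\sigma T}\log(KT))$ under every $\sigma$-scheduler.*

## 4 CONCLUSION AND FUTURE WORK

For linear bandits with action-dependent delays, a BOBW learner can keep its stochastic delay term free of the gaps, as Anonymous (2026) do for multi-armed bandits. It cannot keep that term free of the dimension or the horizon if its bounds depend on the delays only through $\sigma$. For $n\le\sigma\le\mathrm{poly}(n)$, the term has order $\sigma\sqrt n\log T$.

When $\sigma$ grows without bound for a fixed $n$, our results place the worst-case dimension factor between $n^{1/3}$ and $n^{1/2}$, and the correct exponent is open. We also do not know whether the term $n\sqrt\sigma$ is needed for $\sigma<n$. We do not claim that Lemma 10 is optimal, and any improvement to it carries over to (5).

## A DEFERRED PROOFS AND TECHNICAL RESULTS

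### A.1 Codes (Proof of Corollary 2)

Unused coordinates of $\mathbb R^n$ are set to zero.

For (a), Bertrand's postulate gives a prime $q\in[\sqrt n/3,\sqrt{n-1}]$. Let $m=q$, and let $\mathcal C$ consist of the evaluation tables of polynomials over $\mathbb F_q$ of degree at most $3r$. For large $n$,

$$\beta=3r/q\le1/2,\qquad M=q^{3r+1}\le n^{2r},\qquad q^3\ge n.$$

Thus $M\ge qn^r\ge\sigma/\beta$, and $\Gamma=\sigma q/(3r)\ge\sigma\sqrt n/(9r)$.

For the other parts, take $4\le m\le n/2$ and $q=\lfloor(n-1)/m\rfloor\ge n/(2m)$. By the Chernoff bound, a uniform word agrees with a fixed word in more than $2q/m$ positions with probability at most $e^{-q/(3m)}$. Greedy selection therefore gives a code with

$$\beta=2/m,\qquad M\ge e^{n/(6m^2)}.$$

The choice $m=\lfloor n^{1/3}\rfloor$ gives $\log M\ge m/6$ and proves (c).

For (b), take $m=\lfloor\sqrt{n/(6\log(n\sigma))}\rfloor$. If $m\ge4$, then $M\ge n\sigma\ge\sigma/\beta$ and $\Gamma=\sigma m/2$. If $m<4$, part (c) implies the claim. □

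### A.2 Spanners (Proof of Lemma 3)

We use the exchange argument of Bhaskara et al. (2023). Work in the span of $\mathcal X$, of dimension $n'\le n$. The case $n'=0$ is trivial.

Choose the list to maximize $\det V$, where $V=\sum_ix_ix_i^\top$. For $x\in\mathcal X$, set $\lambda_i=x_i^\top V^{-1}x$. Then $x=\sum_i\lambda_ix_i$ and $\|\lambda\|_2^2=x^\top V^{-1}x=:z$. Replacing $x_i$ by $x$ multiplies the determinant by

$$(1+z)(1-x_i^\top V^{-1}x_i)+\lambda_i^2,$$

which is at most $1$ by maximality. Summing over $i$ gives $(1+z)(2n-n')+z\le2n$. Hence $z\le n'/(2n-n'+1)\le1$. □

### A.3 The base learner (Proof of Lemma 10)

The scheduler may withhold the draws with the largest importance weights. We therefore need an estimator whose average size is bounded for every draw.

**Lemma 11.** *Let $\pi$ be a fully supported distribution on $\mathcal A$ and let $\gamma\in(0,1/2]$. There are a random pair $(A,c)\in\mathcal A\times\mathbb R^{\mathcal A}$ and a deterministic $w\in\mathbb R^{\mathcal A}$ such that, for every $a$,*

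$$\Pr(A=a)\ge(1-\gamma)\pi(a),\qquad\mathbb E[c(a)A]=a,$$

$$|c(a)|\le w(a),\qquad\mathbb E[c(a)^2]\le w(a)\le2n/\gamma,\qquad\langle\pi,w\rangle\le4n\log(1/\gamma).$$

*Proof.* We build a mixture of uniform distributions on spanners. The first component has mass $\gamma$ and uses a spanner of $\mathcal A$. Next, starting from the measure $(1-\gamma)\pi$, repeatedly take a spanner of the current support. Subtract the largest multiple of its uniform distribution that leaves the measure nonnegative, and make this the next component. Each step shrinks the support, so the process terminates.

Let $u(a)$ be the total mass of the components up to and including the one that removes $a$ from the support. Each of these components represents $a$ with coefficients of Euclidean norm at most $1$.

Draw a component according to its mass, then a uniform index $i\in[2n]$, and let $A$ be the corresponding action. If the component is counted in $u(a)$, set $c(a)=2n\lambda_i(a)/u(a)$ using its coefficients. Otherwise set $c(a)=0$.

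With $w=2n/u$, all claims but the last follow directly. For the last, order the actions by $u$. Each $u(a)$ is at least $\gamma$ plus the cumulative $(1-\gamma)\pi$-mass through $a$. Hence $(1-\gamma)\sum_a\pi(a)/u(a)\le\int_\gamma^1dz/z$. □

*Proof of Lemma 10.* We use exponential weights and drop very late feedback, as in Thune et al. (2019). The analysis compares with a clairvoyant iterate, as in Anonymous (2026). Set

$$\tau=\lceil\sqrt{n\sigma T}\rceil,\qquad B=\frac{\tau}{\sigma+2+\log(KT)},\qquad\gamma=\frac{2n}B.$$

Then $\gamma T=O(\sqrt{n\sigma T}\log(KT))$, so the claim is trivial if $\gamma>1/2$. Assume $\gamma\le1/2$, and note that $1/\gamma\le T$.

In round $t$, apply Lemma 11 to $\pi_t\propto e^{-L_t/\tau}$ to obtain $(A_t,c_t)$ and $w_t\le B$. Observation $s$ *expires* if it is still pending after round $s+\tau$. The vector $L_t$ is the sum of $y_sc_s$ over observations released without expiring, minus the sum of $w_s$ over expired observations. There are at most $\sigma T/\tau$ expiries.

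Let $P_t$ be the set of pending, unexpired rounds before round $t$. Define $L_t^\star=L_t+\sum_{s\in P_t}y_sc_s$ and $\pi_t^\star\propto e^{-L_t^\star/\tau}$. Both are determined by $\mathcal F_t$. Since $\|L_t^\star-L_t\|_\infty\le\sigma B\le\tau$,

$$\pi_t^\star\le e^2\pi_t,\qquad\|\pi_t-\pi_t^\star\|_1\le\frac4\tau\sum_{s\in P_t}\langle\pi_t,w_s\rangle.\tag{12}$$

We have $L_{t+1}^\star-L_t^\star=y_tc_t-x_t$, where $x_t=y_sc_s+w_s\in[0,2w_s]$ if $s=t-\tau$ expires, and $x_t=0$ otherwise. These increments are at most $3B\le\tau$ in absolute value. The second-order inequality for exponential weights, together with $0\le x_t\le\tau$, gives

$$\sum_t\big(\langle\pi_t^\star,y_tc_t\rangle-y_tc_t(a)\big)\le\tau\log K+\frac2\tau\sum_t\langle\pi_t^\star,c_t^2\rangle+3\sum_t\langle\pi_t^\star,x_t\rangle.$$

Taking expectations and using (12) and Lemma 11,

$$\mathcal R_T\le\gamma T+\tau\log K+O\Big(\frac{nT\log T}{\tau}+\mathbb EY\Big),\quad Y=\frac1\tau\sum_t\sum_{s\in P_t}\langle\pi_t,w_s\rangle+\sum_t\langle\pi_t,x_t\rangle.\tag{13}$$

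Since $\sigma B\le\tau$, we always have $Y\le3T$. To improve this, consider $L_t^\star(a)-L_s^\star(a)$ for $0\le t-s\le\tau$. It has three parts.

- The conditional means of the terms $y_jc_j(a)$ sum to a number in $[0,\tau]$.
- Their centered sum has increments at most $2B$ and variance at most $\tau B$. By Freedman's inequality, it exceeds $8\tau$ in absolute value with probability at most $2e^{-5\tau/B}$.
- Every observation that expires in rounds $s,\dots,t-1$ was pending before round $s$. So the terms $x_j(a)$ sum to at most $2\sigma B\le2\tau$.

A union bound over $a,s,t$ shows that, with probability at least $1-1/T$, all these differences are at most $11\tau$ in absolute value. On that event, $\pi_t\le e^{26}\pi_s$ whenever $0\le t-s\le\tau$. Lemma 11 then gives $Y=O(n\sigma T\log T/\tau)$. Substituting this into (13) proves the lemma. □

### A.4 A learner without an adversarial guarantee

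**Lemma 12.** *There is a learner with regret $O(n\log(KT)+\sigma\log(2n))$ on every stochastic instance with $\Delta\ge1/8$, under every loss-blind $\sigma$-scheduler.*

*Proof.* We replay missing samples, as in Schlisselberg et al. (2026). Fix a spanner of $\mathcal A$ and let $m_0=\lceil128\log(2KT)\rceil$. Call an index *unfinished* if fewer than $m_0$ of its observations have been released. While such indices exist, play a least-played one.

Order the indices by the time of their final play. At the final play of the $k$-th from last, at least $k$ indices are unfinished, and together they have at most $\sigma$ pending observations. That index therefore receives at most $m_0+1+\sigma/k$ plays. So this phase lasts at most $2n(m_0+1)+\sigma(1+\log(2n))$ rounds.

The scheduler is loss-blind, so each newly released loss is a fresh draw from its action's distribution. Let $\bar y_i$ be the average of the first $m_0$ released losses of index $i$. By Hoeffding's inequality and $\|\lambda(a)\|_2\le1$, with probability at least $1-2Ke^{-m_0/128}\ge1-1/T$, every estimate $\sum_i\lambda_i(a)\bar y_i$ has error below $1/16$. Playing the action with the smallest estimate from then on adds at most $1$ to the regret. □
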